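# Perfectly Secure Federated Kernel Learning for Vertically Partitioned Data with Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of $N$ common samples are divided among $q$ workers, kernel learning protocols exchange a kernel matrix or a matrix of random features. At the usual regularization level $\lambda\approx1/N$, both have about $N^2$ entries. We show that this cost can be avoided without any cryptographic assumption. For Gaussian kernels and all their scale mixtures, on arbitrary $d$-dimensional data, our federated refined kernel learning (FRKL) algorithm reaches inverse polynomial accuracy with $q^{O(1)}\tilde O(Nd+N^{1+O(t/q)})$ bits. It is perfectly secure against any $t<q/7$ malicious workers. With an input-independent dealer, two semi-honest workers need only $\tilde O(Nd+N^{1+\delta})$ bits, for any fixed $\delta>0$. We also prove a matching lower bound: a passive worker with $d_\ell$ features must exchange $\Omega(N\min\{d_\ell,N\})$ bits in any unconditionally private protocol, even at constant accuracy. The main tool is a refinement of random features that attains error $\eta$ with $\tilde O(\eta^{-2/r})$ features and a polynomial of degree $O(r)$.

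## 1 Introduction

A hospital, an insurer and a laboratory may hold different measurements of the same patients. Such data are vertically partitioned. Their owners would like to fit a nonlinear model together, although none of them may disclose its records.

Gu et al. (2020) posed the problem of doing this with kernel methods both scalably and privately. The earlier PP-SVMV algorithm (Yu et al., 2006) merges $N\times N$ kernel matrices. Their FDSKL algorithm instead aggregates random projections. It communicates $O(qT^2)$ numbers in $T$ iterations, which is again quadratic once all samples have been visited.

The privacy of FDSKL is also limited. The active worker knows each frequency $\omega_i$ and receives $\omega_i^Tx+b_i$ for many samples $x$, with the same offset $b_i$. Subtracting two such values gives a linear equation for $x-x'$, and $d$ equations determine it.

In the literature, stronger privacy is obtained in three ways.

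- General secure computation (Ben-Or et al., 1988) hides everything except the output. Its cost grows with the circuit size, so it pays for every kernel entry or random feature that the circuit computes.
- Fully homomorphic encryption (Gentry, 2009) avoids this cost, but rests on hardness assumptions.
- Low-degree polynomials can be evaluated on secret shares without interaction (Beaver et al., 1990; Barkol and Ishai, 2005). This is the closest earlier technique. The number of workers must exceed the degree.

For bounded data, the third technique and a Taylor expansion already give low communication with polylogarithmically many workers. However, approximating $e^{-s}$ within $\eta$ requires degree $\Omega(\log(1/\eta)/\log\log(1/\eta))$ even on a fixed interval (Aggarwal and Alman, 2022). Lowering the degree by precomputing monomials takes superpolynomially many monomials when $d=N^{\Omega(1)}$ and $\eta=N^{-\Omega(1)}$.

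To overcome this obstacle, we use random features only as a rough first guess. We then correct the guess with the squared distance, which is an exact quadratic polynomial in the data.

**Contributions.**

1. We represent every Gaussian scale mixture, on data of arbitrary spread, by a polynomial of degree $6r-2$ in the data and $\tilde O(\eta^{-2/r})$ further features per point (Lemma 1).
2. We obtain perfectly secure training with almost linear communication (Theorems 2–5). To our knowledge, no subquadratic bound was known with unconditional security, a constant number of workers and polynomial local time, for data of general dimension.
3. We prove that the communication is optimal up to polylogarithmic factors and a polynomial in $q$, once $q\gtrsim t(1+\log N/\log d)$ (Theorem 6 and Corollary 7).

**Table 1.** Communication for $\lambda\approx1/N$ and $d\le N$, omitting logarithms and factors of $q$.

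| Method | Communication | Privacy |
|---|---|---|
| PP-SVMV | $N^2$ | reveals the kernel matrix |
| FDSKL with $T\ge N$ | $T^2$ | reveals projections of the data |
| General secure computation of the kernel matrix | $N^2$ | perfect |
| Homomorphic encryption | $Nd$ | computational |
| FRKL | $Nd+N^{1+O(t/q)}$ | perfect |
| Lower bound | $Nd$ | any unconditionally private protocol |

Other recent work on vertical partitions concerns communication without privacy (Rahmani et al., 2025) or differential privacy (Auddy et al., 2026). Our notion of privacy is that a coalition learns nothing beyond its own output.

## 2 Vertically Partitioned Federated Kernel Learning Algorithm

We state the problem, review two tools, and then describe FRKL.

### 2.1 Problem Statement

There are $N$ training samples $(x_i,y_i)$ and at most $N$ query points. Worker $\ell$ holds a block of $d_\ell$ coordinates of every point, with $\sum_\ell d_\ell=d$. We allow $d_\ell=0$, so helper servers count as workers. One *active* worker holds the labels, and the others are *passive*. They communicate over synchronous private channels.

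Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $f_*$ minimize

$$\mathcal R(f)=\frac1N\sum_{i=1}^NL(f(x_i),y_i)+\frac\lambda2\|f\|_{\mathcal H}^2. \tag{1}$$

> **Goal:** Give the active worker accurate values of $f_*$ at the query points, reveal nothing else to any $t\ge1$ workers, and communicate as little as possible.

**Assumption 1.**

1. $K(x,x')=\int e^{-a\|x-x'\|^2}\,d\nu(a)$ for a public probability measure $\nu$ on $[0,\infty)$. Its moments on dyadic intervals are available to any requested precision.
2. $L$ is convex in its first argument, $|L'|\le M$, and $L'$ is $\beta$-Lipschitz. Here $M,\beta\ge1\ge\lambda$. A circuit of size $\mathrm{poly}(k,b)$ computes $L'$ to $k$ bits.
3. Coordinates and labels are *$b$-bit numbers*, that is, multiples of $2^{-b}$ of magnitude at most $2^b$.

The first condition covers every continuous normalized radial kernel that is positive definite in all dimensions (Schoenberg, 1938). Examples are the Gaussian, exponential, Matérn and rational quadratic kernels.

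The second condition covers the logistic and smooth hinge losses. It also covers the square loss with $|y|\le1$. In that case $|f_*|\le\sqrt{2/\lambda}$, so continuing the loss linearly outside this range leaves $f_*$ unchanged and gives $M=O(\lambda^{-1/2})$.

For an accuracy $\epsilon\in(0,1/16)$, put

$$W=\frac{\max\{N^2,\,4\beta M^2/\lambda^3\}}{\epsilon},\qquad \bar d=\sum_\ell\min\{d_\ell,2N\}. \tag{2}$$

Fix an integer $1\le r\le\log_2W$ with $q>(6r+1)t$. The notation $\tilde O$ hides polynomials in $b$ and $\log(Wdq)$. In the usual regime $W=N^{O(1)}$.

**Principle of FRKL.** Each point receives a short, secretly shared description $g(x)$. The kernel is approximated by a low-degree polynomial $\Phi(g(x),g(x'))$. Every worker can evaluate a whole sum $\sum_i\alpha_i\Phi(g(x),g(x_i))$ on its own shares and submit a single number. Thus no kernel entry is ever transmitted.

### 2.2 Brief Review of Random Features and Secret Sharing

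#### 2.2.1 Random Feature Approximation

For a standard Gaussian vector $\omega$ and $s=\|x-x'\|^2$,

$$\mathbb E\cos\big(\sqrt{2\tau}\,\omega^T(x-x')\big)=e^{-\tau s}. \tag{3}$$

An average of $m$ such terms is an inner product of sine and cosine features of $x$ and $x'$. Its error is about $m^{-1/2}$ (Rahimi and Recht, 2007).

#### 2.2.2 Secret Sharing

Let $P>q$ be prime. To share $z\in\mathbb F_P$, choose a uniform polynomial of degree at most $t$ with constant term $z$, and give worker $\ell$ its value at $\ell$ (Shamir, 1979). Any $t$ shares are uniform and independent of $z$.

Suppose that every worker applies a polynomial $F$ of degree $D$ to its shares. The results lie on a polynomial of degree at most $Dt$, whose constant term is $F$ applied to the secrets. If $q>(D+2)t$, Reed–Solomon decoding recovers it despite $t$ wrong values.

We use the following theorem (Ben-Or et al., 1988; full proof in Asharov and Lindell, 2017). *If $t<q/3$, a Boolean circuit of size $Z$, with private inputs and outputs, can be evaluated with $q^{O(1)}Z$ bits, guaranteed output, and perfect security against $t$ malicious workers.*

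We call one such evaluation a **secure call**. Sequential secure calls may be analyzed as calls to a trusted party (Canetti, 2000). A call obtains uniform bits or field elements by adding contributions from all workers.

### 2.3 Federated Refined Kernel Learning Algorithm

#### 2.3.1 System Structure

1. **Refinement.** The function $u(\tau)=e^{-\tau s}$ solves $u'+su=0$. Random features give a rough approximation $w$ of $u$. Its defect $w'+sw$ is a low-degree polynomial in the features, and we use it to correct $w$ repeatedly. Each correction raises the degree by a constant and multiplies the error by $\tilde O(m^{-1/2})$.
2. **Distant pairs.** The corrections diverge when $s$ is large. We multiply them by a low-degree selector that is exactly zero on distant pairs and exactly one on close pairs.
3. **Aggregation.** Kernel sums are computed on shares. Only the scalar update of one coefficient requires interaction.

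The first item adapts defect correction from numerical analysis (Stetter, 1978). It is related in spirit to the debiasing protocol of Gopalan et al. (2025), which removes first-order sampling error in two-party estimation.

#### 2.3.2 Algorithm

Lemma 1 below supplies $g(x)=(x,\psi(x))$ and $\Phi$. We apply it with error $W^{-1/2}/3$. Let $Q$ be a common denominator of the coefficients of $\Phi$. Choose a prime $P$ with $\tilde O(1)$ bits, large enough that none of the integer sums below wraps around.

The model is $f=\frac1{\lambda N}\sum_i\alpha_iK(x_i,\cdot)$. It is updated by dual-free coordinate ascent (Shalev-Shwartz, 2016), with

$$\theta=\frac{\lambda N}{\beta+\lambda N},\qquad T=\Big\lceil\Big(N+\frac\beta\lambda\Big)\log\frac{4M^2}{\lambda^2\epsilon}\Big\rceil .$$

A worker with $d_\ell>2N$ first replaces its blocks by an isometric copy in $\mathbb R^{2N}$, rounded as in Appendix B.

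**Algorithm 1: FRKL**

1. A secure call receives all coordinates and labels and distributes shares of them. Set $\alpha=0$.
2. A secure call draws and publishes the randomness of $\psi$ and independent uniform indices $j_1,\dots,j_T\in[N]$.
3. For each point $x$, the workers apply the public linear forms of Lemma 1 to their shares. A secure call decodes the results, computes $\psi(x)$, and distributes shares of it.
4. For $j=j_1,\dots,j_T$, run Algorithm 2 at $x_j$ to obtain $\hat u$. The same call decodes $\alpha_j$ and $y_j$, sets
$$\alpha_j\leftarrow(1-\theta)\alpha_j-\theta L'(\hat u,y_j),$$
and distributes fresh shares of $\alpha_j$. The update is computed to $\tilde O(1)$ bits and kept in $[-M,M]$.
5. Run Algorithm 2 at each query point and give the result to the active worker.

**Algorithm 2: Kernel sum at $x$**

1. Each worker evaluates $\sum_i\alpha_i\,Q\Phi(g(x),g(x_i))$ on its own shares, with $\alpha$ scaled to integers. It submits the resulting field element to a secure call.
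2. The call decodes and rescales it to obtain $\hat u=\frac1{\lambda N}\sum_i\alpha_i\Phi(g(x),g(x_i))$.

## 3 Theoretical Analysis

We analyze convergence, security and complexity in turn. All proofs are in the Appendix.

### 3.1 Convergence Analysis

**Lemma 1.** *Let $K$ satisfy Assumption 1, let $0<\eta<1/4$, and let $1\le r\le2\log_2(1/\eta)$. There are $m=\tilde O(\eta^{-2/r})$, a random map $g(x)=(x,\psi(x))$ with $\psi(x)\in\mathbb Z^m$, and a polynomial $\Phi$ of degree at most $6r-2$, such that every two $b$-bit points satisfy*

$$\Pr\big[\,|\Phi(g(x),g(x'))-K(x,x')|>\eta\,\big]\le\eta^2 .$$

*A Boolean circuit of size $\tilde O(m)$ computes $\psi(x)$ from at most $m$ random linear forms of $x$. The polynomial $\Phi$ has an arithmetic circuit of size $\tilde O(d+m)$. All numbers involved, including a common denominator, have $\tilde O(1)$ bits.*

In this lemma $\tilde O$ hides polynomials in $b$ and $\log(d/\eta)$.

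**Remark.** The exponent $2/r$ is optimal up to a constant factor. Take $\lfloor1/(2\eta)\rfloor$ widely spaced points on a line and the Gaussian kernel. With positive probability the approximating matrix is diagonally dominant, and hence has full rank. Its rank is at most $(m+2)^{6r}$, so $m+2\ge\eta^{-\Omega(1/r)}$.

**Theorem 2.** *Under Assumption 1 there is an event of probability at least $1-\epsilon$, determined by the randomness of $\psi$, on which the following holds. The final model satisfies*

$$\mathbb E\|f-f_*\|_{\mathcal H}^2\le\epsilon,$$

*and each reported prediction is within $\sqrt\epsilon$ of the value of $f$. In particular, each prediction has conditional mean square error at most $4\epsilon$ with respect to $f_*$.*

### 3.2 Security Analysis

**Definition (Perfect security).** In the *ideal process*, a trusted party receives the preprocessed inputs and runs the computation of Algorithm 1. It publishes the randomness of line 2 and gives the predictions to the active worker. A protocol is *perfectly $t$-secure* if, for every adversary controlling $t$ workers, a simulator in the ideal process produces exactly the same joint distribution of the adversary's view and the honest outputs. The adversary is computationally unbounded and may deviate arbitrarily.

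**Theorem 3.** *If $q>(6r+1)t$, then FRKL is perfectly $t$-secure and always delivers its output.*

Thus a coalition of passive workers learns nothing. A coalition containing the active worker learns only the predictions.

**Remark.** The predictions are approximate, so their last bits could depend on the data other than through $f_*$. To limit this, let the last call add uniform noise of width $\sigma$, on a grid finer than $\sqrt\epsilon$. A shift by $z$ changes this noise distribution by at most $|z|/\sigma$ in total variation. By Theorem 2, the outputs are then within distance $O(\epsilon+N\sqrt\epsilon/\sigma)$ of noisy rounded values of $f_*$ itself. A polynomially small $\epsilon$ makes this $N^{-c}$ for any fixed $c$.

### 3.3 Complexity Analysis

**Theorem 4.** *FRKL communicates*

$$q^{O(1)}\,\tilde O\big(N\bar d+NW^{1/r}+\beta/\lambda\big)$$

*bits. Each worker runs in time $q^{O(1)}\tilde O\big(N^2(d+W^{1/r})+NT\big)$.*

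For $\lambda\ge1/N$, constant $\beta$ and $W=N^{O(1)}$, the largest admissible $r$ gives $q^{O(1)}\tilde O(N\bar d+N^{1+O(t/q)})$ bits. The constants are not optimized. For the logistic loss with $\lambda=1/N$ and constant $\epsilon$, the second term is $N^{1+3/r}$. With $t=1$ it becomes subquadratic at $q=26$.

The need for many workers disappears if a dealer distributes correlated randomness before the data exist.

**Theorem 5.** *Let $q\ge2$, and let $r$ be any constant. With a dealer, the same computation can be performed with perfect security against any $q-1$ semi-honest workers. The communication after the dealer's messages is as in Theorem 4. The dealer's messages and all running times have size polynomial in $q,d,b$ and $W$.*

Linear communication with exponentially large correlated randomness is possible for every function (Ishai et al., 2013). The point of Theorem 5 is its polynomial size.

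We next show that the term $N\bar d$ is necessary. As usual, protocols have a fixed schedule of messages and message lengths.

**Theorem 6.** *There are constants $\epsilon_0,c>0$ such that the following holds for large $N$. Take $K=e^{-\|x-x'\|^2}$, the square loss, labels $\pm1$, $\lambda=2/N$, and $b\ge c^{-1}\log N$. Let $\ell$ be a passive worker with $d_\ell\ge7$. Suppose that a protocol has these two properties on all inputs:*

1. *With probability at least $1-\epsilon_0$, the active worker outputs $v$ with $\frac1N\sum_i(v_i-f_*(x_i))^2\le\epsilon_0$.*
2. *Changing the labels changes the distribution of the view of worker $\ell$ by at most $\epsilon_0$ in total variation.*

*Then worker $\ell$ sends and receives at least $cN\min\{d_\ell,N\}$ bits in total. This holds for any number of workers and rounds, and with arbitrary input-independent correlated randomness.*

**Corollary 7.** *In the setting of Theorem 6, let $b=\Theta(\log N)$ and $d=N^{O(1)}$. Suppose that passive workers with at least seven features account for a constant fraction of $\bar d$. If*

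$$q\ge Ct\,(1+\log N/\log\bar d)$$

*for a sufficiently large constant $C$, then the optimal communication of perfectly $t$-secure kernel learning is $\tilde\Theta(N\bar d)$, up to a factor $q^{O(1)}$.*

Indeed, one can then choose $r$ with $W^{1/r}=O(\bar d)$, and sum Theorem 6 over the passive workers. When $d\ge N^{\Omega(1)}$, it suffices to have $O(t)$ workers. Secure training then costs essentially as much as sending the data once.

## 4 Conclusion

We showed that radial kernel models can be trained on vertically partitioned data with perfect security and almost linear communication. With enough workers or a dealer, the cost matches a lower bound that applies to every unconditionally private protocol. The result is theoretical, and local computation remains at least quadratic. We do not know whether three workers suffice without a dealer, or whether the result extends to all shift-invariant kernels.

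## Appendix A: Proof of Lemma 1

Throughout, $C$ denotes a sufficiently large absolute constant.

**Step 1: reduction to one scale.** The number $s=\|x-x'\|^2$ is zero or lies in $[4^{-b},d4^{b+1}]$. Choose the nearest powers of two satisfying

$$a_-\le\frac{\eta}{4d\,4^{b+1}},\qquad a_+\ge4^b\log(4/\eta).$$

Move the mass of $\nu$ on $[0,a_-]$ to $0$, and its mass above $a_+$ to $a_+$. This changes $K$ by at most $\eta/4$. The mass at $0$ contributes a constant. The remaining range splits into $Z=\tilde O(1)$ intervals $(A/2,A]$.

Fix one interval and rescale the points by $\sqrt A$. Thus $s$ now denotes $A\|x-x'\|^2$. Put $u(\tau)=e^{-\tau s}$ and $\eta_0=\eta/(CZ)$.

We construct a polynomial in $\tau$ whose coefficients have degree at most $6r-2$ in the features. Except with probability $O(\eta_0^2)$, it will be within $\eta_0$ of $u$ on $[1/2,1]$. Integrating it against $\nu$, with $\tau=a/A$, and summing over the intervals then proves the lemma.

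**Step 2: refinement when $s\le R$.** Step 3 will specify $R=O(\log^4(1/\eta_0))$. Put

$$p=\lceil C(R+\log(1/\eta_0))\rceil,\qquad \delta=\frac{\eta_0^{1/r}}{Cp^3},\qquad \tau_k=\frac{1-\cos(\pi k/p)}2\quad(0\le k\le p).$$

Let $Y_0=1$. For $k\ge1$, let $Y_k$ be the average of $m_0=\lceil C\delta^{-2}\log(p/\eta_0)\rceil$ independent terms (3) at $\tau=\tau_k$. Each $Y_k$ has degree two in the sine and cosine features. By Hoeffding's inequality, except with probability $\eta_0^2$,

$$|Y_k-u(\tau_k)|\le\delta\qquad\text{for all }k. \tag{4}$$

This leaves room for a rounding error of $\delta/2$. The number of features is $2pm_0=\tilde O(\eta^{-2/r})$.

Let $w$ be the polynomial of degree at most $p$ with $w(\tau_k)=Y_k$. Define its defect by

$$\rho=w'+sw.$$

The coefficients of $w$ are linear in $Y$. Those of $\rho$ have degree at most two in $(s,Y)$.

We claim that $\|\rho\|\le\eta_0^{1/r}$, where $\|\cdot\|$ is the supremum norm on $[0,1]$. Let $u_p$ be the Taylor polynomial of $u$ of degree $p$ at zero. Both $\|u-u_p\|$ and $\|u'-u_p'\|$ are at most $R^{p+1}/p!\le\delta$. By (4), the polynomial $w-u_p$ has magnitude at most $2\delta$ at the nodes.

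Interpolation at these nodes has Lebesgue constant $O(\log p)$ (Trefethen, 2013, Chapter 15). Also, Markov's inequality gives $\|F'\|\le2p^2\|F\|$ for polynomials $F$ of degree $p$. Hence

$$\|w-u\|=O(\delta\log p),\qquad\|w'-u'\|=O(\delta p^2\log p).$$

Since $\rho=(w-u)'+s(w-u)$ and $s\le p$, the claim follows.

Write $(F*G)(\tau)=\int_0^\tau F(\tau-z)G(z)\,dz$. The difference $w-u$ vanishes at zero and solves $(w-u)'+s(w-u)=\rho$. Therefore

$$u=w-u*\rho .$$

Substituting this identity into itself gives

$$u=U+(-1)^r\,u*\rho^{*r},\qquad U=\sum_{j=0}^{r-1}(-1)^j\,w*\rho^{*j}, \tag{5}$$

where the term with $j=0$ is $w$. Since $\|F*G\|\le\|F\|\|G\|$, we obtain

$$\|u-U\|\le\|\rho\|^r\le\eta_0 .$$

The coefficients of $U$ have degree at most $2r-1$ in $(s,Y)$. They therefore have degree at most $4r-2$ in the coordinates and features of the two points.

**Step 3: distant pairs.** Put $\Lambda=2\log(1/\eta_0)$. If $s>\Lambda$, then $u\le\eta_0$ on $[1/2,1]$. It suffices to find a selector $\chi\in\{0,1\}$ of degree $2r$ such that

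$$s\le\Lambda\ \Longrightarrow\ \chi=1,\qquad\qquad\chi=1\ \Longrightarrow\ s\le R. \tag{6}$$

Then $\chi U$ has the required accuracy and has degree at most $6r-2$.

Let $G$ be a standard Gaussian matrix with $J=\lceil C\log(1/\eta_0)\rceil$ rows. Except with probability $\eta_0^2$,

$$\tfrac12\sqrt s\le\|G(x-x')\|_\infty\le\sqrt{Js}. \tag{7}$$

Indeed, the two inequalities fail with probabilities at most $0.4^J$ and $2Je^{-J/2}$, respectively. Let $\zeta(x)\in\mathbb Z^J$ be within distance one of $Gx$ in each coordinate, and put $B=\lceil\sqrt{J\Lambda}\rceil+2$.

Following the shifting argument of Chan (1998), take $J+1$ cubic grids of side $3B(J+1)$. Grid $l\in\{0,\dots,J\}$ is shifted by $3Bl(1,\dots,1)$. In any one coordinate, an interval of length $2B$ meets a boundary of at most one grid. Hence some grid contains the whole cube $\zeta(x)+[-B,B]^J$ in a single cell. Let $l(x)$ be the first such grid.

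Let $\chi$ indicate that $\zeta(x)$ and $\zeta(x')$ lie in the same cell of grid $l(x)$. By (7), both implications in (6) hold with $R=4(3B(J+1)+2)^2$.

To express $\chi$ as a polynomial, let $m_1$ be the least power of two with $m_1\ge\eta_0^{-2/r}$. Apply a random $\mathbb F_2$-linear hash to the cell names, with values in $[m_1]^r$. Two different names collide with probability $m_1^{-r}\le\eta_0^2$.

Let $e_{l,k}(x)\in\{0,1\}^{m_1}$ be the indicator vector of the $k$-th hash digit of the cell of $\zeta(x)$ in grid $l$. Put $e'_l(x)=\mathbf 1[l=l(x)]\,e_{l,1}(x)$. Unless a collision occurs,

$$\chi=\sum_{l=0}^J\langle e'_l(x),e_{l,1}(x')\rangle\prod_{k=2}^r\langle e_{l,k}(x),e_{l,k}(x')\rangle .$$

This has degree $2r$ and uses $\tilde O(\eta^{-2/r})$ features.

**Step 4: finite precision.** Let $\psi$ consist of the trigonometric features and indicator vectors for all $Z$ scales, stored as integers. They are computed from the linear forms $\omega^Tx$ and $Gx$ with $\tilde O(1)$ Boolean gates per feature.

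Except with probability $\eta_0^2$, all Gaussian entries have magnitude $\tilde O(1)$. Thus $\tilde O(1)$ bits for these entries and for the trigonometric values meet the tolerances used above.

The remaining real constants are the coefficients of the interpolation basis and the moments of $\nu$. Convolution is rational, because

$$\tau^i*\tau^j=\frac{i!\,j!}{(i+j+1)!}\,\tau^{i+j+1}.$$

Consequently the integral of $U$ is a polynomial of degree $\tilde O(1)$ in $s$, $Y$ and these constants. There are $\tilde O(1)$ such quantities. They and the polynomial's coefficients have magnitude $2^{\tilde O(1)}$.

Rounding the constants to $\tilde O(1)$ bits therefore changes the value by at most $\eta_0$, and leaves a common denominator with $\tilde O(1)$ bits. Evaluating the inner products and then (5) takes $\tilde O(d+m)$ operations. ∎

## Appendix B: Proof of Theorem 2

Put $\eta=W^{-1/2}$. We first account for preprocessing. Capping the scale $a$ at $4^b\log(3/\eta)$ changes $K$ by at most $\eta/3$ on $b$-bit points. The capped kernel has Lipschitz constant at most $2^b\sqrt{\log(3/\eta)}$. Rounding the isometric copies to $O(b+\log(d/\eta))$ bits therefore costs at most another $\eta/3$.

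Lemma 1 is applied to the capped kernel and the preprocessed points, with error $\eta/3$. At most $2N^2$ pairs are used. With probability at least $1-2N^2\eta^2/9\ge1-\epsilon$, all their kernel values are approximated within $\eta$. Condition on this event, which is independent of $j_1,\dots,j_T$.

Since $|\alpha_i|\le M$, every kernel sum has error at most

$$e_0=\eta M/\lambda\le\sqrt\epsilon/2 .$$

This proves the claim about the reported predictions, with room for rounding.

We now add this error to the potential argument of Shalev-Shwartz (2016). Optimality in (1) gives

$$f_*=\frac1{\lambda N}\sum_i\alpha_i^*K(x_i,\cdot),\qquad\alpha_i^*=-L'(f_*(x_i),y_i).$$

Put $a=\alpha-\alpha^*$, $h=f-f_*$ and

$$V=\lambda N\|h\|_{\mathcal H}^2+\|a\|^2/\beta .$$

Consider an update of coordinate $j$ without rounding. Let $\Delta=L'(\hat u,y_j)-L'(f_*(x_j),y_j)$ and $v=a_j+\Delta$. Then $a_j$ decreases by $\theta v$, and its new square equals

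$$(1-\theta)a_j^2+\theta\Delta^2-\theta(1-\theta)v^2 .$$

Using $K(x_j,x_j)=1$, the change in $V$ is

$$-2\theta v\,h(x_j)+\frac{\theta^2v^2}{\lambda N}+\frac\theta\beta\big(\Delta^2-a_j^2-(1-\theta)v^2\big).$$

The terms in $v^2$ cancel by the choice of $\theta$.

Because $L'$ is nondecreasing and $\beta$-Lipschitz, $\Delta(\hat u-f_*(x_j))\ge\Delta^2/\beta$. Hence

$$-2\Delta h(x_j)+\Delta^2/\beta\le-\Delta^2/\beta+2|\Delta|e_0\le\beta e_0^2 .$$

Also $\frac1N\sum_ja_jh(x_j)=\lambda\|h\|_{\mathcal H}^2$. Averaging over $j$ gives

$$\mathbb E[V_{\rm new}]\le(1-\theta/N)V+\theta\beta e_0^2 .$$

A rounding error $\xi\le1$ in $\alpha_j$ changes $V$ by $O(\xi M/\lambda)$. With $\tilde O(1)$ bits of precision, this is at most $\theta\beta e_0^2$.

Initially $V\le2NM^2/\lambda$, and $\theta/N=1/(N+\beta/\lambda)$. Iterating and dividing by $\lambda N$ yields

$$\mathbb E\|h\|_{\mathcal H}^2\le\frac{2M^2}{\lambda^2}\exp\Big(-\frac T{N+\beta/\lambda}\Big)+\frac{2\beta\eta^2M^2}{\lambda^3}\le\epsilon .$$

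Finally, $|h(x)|\le\|h\|_{\mathcal H}$ for every $x$. ∎

## Appendix C: Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** Since $t<q/3$, we may regard each secure call as performed by a trusted party.

Every value decoded by a call is a polynomial of degree at most $6r-1$ in shared values. The honest submissions therefore lie on a polynomial of degree at most $(6r-1)t$. As $q>(6r+1)t$, decoding returns this polynomial whatever the corrupt workers submit. The call uses only its constant term.

Every new sharing polynomial is uniform, since honest workers contribute to its coefficients. The public randomness is uniform for the same reason. Thus corrupt workers influence the computation only by choosing their inputs in line 1. Malformed inputs are replaced by a default value.

The simulator forwards these inputs to the ideal process. Whenever a call distributes a sharing, it gives the corrupt workers independent uniform field elements. It supplies the ideal public randomness in line 2. If the active worker is corrupt, it supplies the ideal predictions in line 5.

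Any $t$ shares of a fresh sharing are uniform and independent of everything that precedes them. The real and simulated distributions therefore coincide. ∎

**Proof of Theorem 4.** Here $m=\tilde O(W^{1/r})$. Decoding or sharing one value takes a circuit of size $q^{O(1)}\tilde O(1)$. Up to this factor, the circuit sizes are as follows.

| Line of Algorithm 1 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Total size | $N\bar d$ | $\bar dm+T$ | $Nm$ | $T$ | $N$ |

Since $\bar d\le2qN$ and $T=\tilde O(N+\beta/\lambda)$, the communication bound follows.

Each worker evaluates $\Phi$ once on its shares for each of the $O(N^2)$ pairs, and stores the results. Every kernel sum then takes $O(N)$ field operations. Preprocessing and the linear forms fit within the stated time. ∎

**Proof of Theorem 5.** We use the masking method of Beaver (1991). For each value $z$ that Algorithm 1 would share, the dealer chooses an independent uniform mask $\mu_z\in\mathbb F_P$. It distributes additive shares of every monomial of degree at most $6r-1$ in the masks.

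Secure calls are implemented with dealer-supplied multiplication triples. This is perfectly secure against $q-1$ semi-honest workers and costs $q^{O(1)}$ bits per Boolean gate.

Instead of sharing $z$, a call receives the shares of $\mu_z$ and publishes $z+\mu_z$. A polynomial of degree at most $6r-1$ in the stored values is then a public linear combination of the dealt monomials. The workers obtain additive shares of it without interaction, and the next call adds these shares.

There are $n_0=\tilde O(N(\bar d+m)+T)$ masks and at most $(n_0+1)^{6r}$ monomials. This is polynomial for constant $r$. A coalition sees only incomplete additive sharings, uniformly masked values, the public randomness and its output. All of these can be simulated from the ideal process. The communication count is unchanged. ∎

## Appendix D: Proof of Theorem 6

We construct many inputs whose learning maps are far apart, and then use privacy to recover the input from a transcript. The second step follows a standard principle in lower bounds for secure computation (Data et al., 2014; Damgård et al., 2019).

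**A family of inputs.** Set all features outside worker $\ell$ to zero. Put

$$k=\min\{d_\ell-1,\lfloor N/2\rfloor\}\ge6,\qquad n_1=\lfloor N/(2k)\rfloor,\qquad n=kn_1\ge N/4 .$$

Consider block diagonal matrices $S$ with $n_1$ symmetric blocks of order $k$. Each block has zero diagonal and entries $\pm1$ elsewhere. There are $E=n(k-1)/2$ free signs.

For an absolute constant $C_1\ge1$, at least half of all possible blocks have operator norm at most $C_1\sqrt k$ (Vershynin, 2018, Section 4.4). So at least $2^{E-n_1}$ matrices satisfy $\|S\|\le C_1\sqrt k$.

We have $n_1\le E/15$, and a Hamming ball of radius $E/4$ has at most $2^{0.82E}$ elements. Greedy selection therefore gives a family $\mathcal F$ of such matrices with

$$|\mathcal F|\ge2^{E/10},\qquad\|S-S'\|_F^2\ge2E\quad(S\ne S'). \tag{8}$$

For each block $S_c$, choose $z_1,\dots,z_k\in\mathbb R^k$ whose Gram matrix is

$$\tfrac12\Big(I+\frac{S_c}{2C_1\sqrt k}\Big).$$

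This matrix is positive definite. Cluster $c$ consists of the $2k$ points $\pm z_i$, translated by $2c\lceil\sqrt{\log N}\rceil$ along one further coordinate. Put the remaining $N-2n$ points at the next such translate, with label one.

For $y\in\{\pm1\}^n$, give the $i$-th pair of opposite points the labels $y_i$ and $-y_i$.

**The learning map.** With $\lambda=2/N$, the fitted values are $\mathbf K(\mathbf K+I)^{-1}$ times the label vector, where $\mathbf K$ is the kernel matrix.

Ignore for the moment rounding and kernel entries between clusters. Within a cluster,

$$K(z_i,z_j)-K(z_i,-z_j)=\tfrac2e\sinh(2z_i^Tz_j).$$

Thus, on antisymmetric vectors, the kernel matrix acts as

$$A_S=(1-e^{-2})I+\gamma S,\qquad\gamma=\frac2e\sinh\frac1{2C_1\sqrt k}.$$

The fitted values at the points $+z_i$ are $H_Sy$, where $H_S=I-(A_S+I)^{-1}$.

We have $0\preceq A_S\preceq2I$. The resolvent identity and (8) give, for an absolute constant $c_1>0$,

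$$\|H_S-H_{S'}\|_F^2\ge\frac{\gamma^2}{81}\|S-S'\|_F^2\ge c_1N. \tag{9}$$

Rounding to $O(\log N)$ bits and restoring the entries between clusters changes each kernel entry by at most $N^{-3}$. By the resolvent identity again, the fitted values change by at most $N^{-3/2}$ in Euclidean norm.

**Decoding the transcript.** Let $\xi$ be all the randomness known to worker $\ell$, including its correlated randomness. Let $\pi$ be the transcript on its channels, of length $Z$ bits.

A transcript occurs exactly when it is consistent with both $(S,\xi)$ and the inputs and randomness of the remaining workers. Hence, given $(\xi,\pi,y)$, the conditional law of the other workers' randomness does not depend on $S$. A decoder that knows $(\xi,\pi,y)$ can therefore sample the active worker's output without knowing $S$. On impossible triples, let it output zero.

Run the protocol with the fixed labels $y^0=(1,\dots,1)$. Apply the decoder to the resulting $(\xi,\pi)$ and any other $y$. By privacy, its output is within total variation distance $\epsilon_0$ of the true output on $(S,y)$. It is thus accurate with probability at least $1-2\epsilon_0$.

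Let $\tilde v$ be its coordinates at the points $+z_i$, projected onto the ball of radius $\sqrt n$. This ball contains $H_Sy$. For large $N$ and every $S,y$,

$$\mathbb E\|\tilde v-H_Sy\|^2\le2\epsilon_0N+2N^{-3}+2\epsilon_0\cdot4n\le7\epsilon_0N .$$

Now take $y$ uniform and define $\hat H=\mathbb E[\tilde v\,y^T\mid\xi,\pi]$. The coordinates of $y$ are orthonormal, so Bessel's inequality gives

$$\mathbb E\|\hat H-H_S\|_F^2\le7\epsilon_0N .$$

Choose $\epsilon_0\le c_1/60$. By (9) and Markov's inequality, the matrix $H_{S'}$ nearest to $\hat H$ identifies $S$ with probability at least $1/2$.

Finally, let $S$ be uniform in $\mathcal F$. It is independent of $\xi$. For each $\xi$, the decoding rule has at most $2^Z$ possible outputs. Therefore $2^Z\ge|\mathcal F|/2$, and (8) gives

$$Z\ge E/10-1=\Omega(N\min\{d_\ell,N\}).$$ ∎
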